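\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}

\newcommand{\C}[1]{\mathcal{#1}}
\newcommand{\B}[1]{\mathbb{#1}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\ud}{\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Ber}{Ber}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\med}{median}

\title{Dimension-free communication bounds for the estimation of the mean
of a random vector with split coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The coordinates of a heavy-tailed random vector are split between several
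sites, which exchange a limited number of bits in order to estimate their own
parts of the mean. Assuming only a finite covariance, we find the minimax
confidence radius up to logarithmic factors as soon as a few bits per site are
allowed, and up to numerical constants in two regimes. Without communication,
nothing improves on separate estimation. With many sites, a sub-Gaussian bound
at confidence $1-\delta$ costs about
$\log(\delta^{-1}) \min\{ r, \log(\delta^{-1}) \}$ bits, where $r$ is the
effective rank.
\end{abstract}

\section{Introduction}

Let a random vector have a covariance matrix of trace $T$ and operator norm
$v$, and put $L = \log(\delta^{-1})$. From $n$ observations, a median of means
taken in each coordinate estimates its mean within a radius of order
$\sqrt{TL/n}$, with probability $1-\delta$. So does the geometric median of
\citet{Minsker}. \citet{LugoMen} proved that the sub-Gaussian radius
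$\sqrt{(T + vL)/n}$ can be reached, and polynomial time algorithms were then
given by \citet{Hopkins}, \citet{DepLec} and \citet{Lei}, among others. These
methods inspect the sample along directions that mix all the coordinates.
\citet{CatGiu} showed that a much lighter interaction goes a long way. In their
thresholded mean, the coordinates of an observation affect each other only
through its norm, and the bound is sub-Gaussian up to terms that are of second
order under a slightly stronger moment assumption. This leads to ask how much
interaction between coordinates a given radius requires. The question is
concrete when coordinates are stored in different places, as when a gradient is
spread over several devices and clipped on each of them separately \citep{He}.

We measure interaction in bits. Each site sees a block of coordinates of every
observation, may compute anything from it, and has to output only the same
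block of the mean. For Gaussian data, or for the mean squared error, the
empirical mean then solves the problem without any exchange, so that the whole
cost comes from asking for high confidence under heavy tails. The literature on
distributed mean estimation, such as \citet{Zhang} and \citet{Braverman},
treats another problem, where the observations are split and the estimate has
to be transmitted. Split coordinates have been studied since \citet{AhlCsi}
with the aim of testing or estimating their dependence, see \citet{Hadar} and,
for a recent contribution, \citet{TanHan}. Our parameter depends only on the
marginal distributions, and we know of no earlier result showing that
communication is needed for it.

We prove that, with $k$ sites and $B$ bits, the optimal squared radius is
\[
\frac{T}{n} + \frac{vL}{n} + \frac{L}{n}
\min \Bigl\{ kv, \; T, \; \frac{TL}{B} \Bigr\}
\]
up to logarithmic factors, provided that $B$ exceeds a constant multiple of
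$k$. The lower bound holds for all interactive randomized protocols. It rests
on a change of measure that makes the sites err together, while leaving
unchanged the distribution of everything that any one of them sees. The upper
bound combines a PAC-Bayesian inequality, a distributed threshold on the norm,
and a compressed description of a Gram matrix that fails with exponentially
small probability.

\section{Splitting the coordinates}

Let $X_1, \dots, X_n$ be independent vectors of $\B{R}^d$ with a common
distribution, of mean $m$ and covariance $\Sigma$. Given $0 < v \leq T \leq dv$,
let $\C{P}$ be the set of distributions such that
\[
\Tr(\Sigma) \leq T \quad \text{ and } \quad \lVert \Sigma \rVert \leq v,
\]
and put $r = T/v$. Cut $\B{R}^d$ into $k$ blocks of $d/k$ coordinates, and write
$x = (x^{(1)}, \dots, x^{(k)})$. Site $l$ observes
$X_1^{(l)}, \dots, X_n^{(l)}$.

In a \emph{protocol with $B$ bits}, the sites share a random seed, independent
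of the sample, and write at most $B$ bits in all on a public board. The seed and
the current board determine whether the exchange is over and, if not, which site
writes next. The bit written is a function of the seed, the board and the data
of that site. In the end, site $l$ computes $\wh{m}^{(l)}$ from the seed, the
board and its data. The protocol may depend on $T$, $v$ and $\delta$. Let $R(B)$
be the infimum of the radii $\rho$ for which some protocol with $B$ bits
satisfies
\[
\B{P} \bigl( \lVert \wh{m} - m \rVert > \rho \bigr) \leq \delta
\quad \text{ for every distribution in } \C{P}.
\]
The letters $c$ and $C$ stand for positive numerical constants, whose values may
change from line to line, and $x \asymp y$ means that $cy \leq x \leq Cy$. The
unit sphere of $\B{R}^d$ is $\B{S}_d$.

\begin{prop}
\label{prop:main}
Assume that $L = \log(\delta^{-1}) \geq 5$ and that $n \geq CL$. Put
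\[
\kappa = \max \Bigl\{ 1, \, \min \Bigl\{ k, \, r, \, \frac{rL}{B} \Bigr\} \Bigr\}
\quad \text{ and } \quad
\Lambda = \log(ek) + \log^2 \Bigl( e + \frac{B}{L} \Bigr).
\]
For any $B \geq 0$,
\begin{equation}
\label{eq:lower}
n R(B)^2 \geq c \, \Bigl( T + vL \, \frac{\kappa}{\log(e \kappa)} \Bigr),
\end{equation}
and for any $B \geq Ck$,
\begin{equation}
\label{eq:upper}
n R(B)^2 \leq C \, \Bigl( T + vL
+ L \min \Bigl\{ kv, \, T, \, \frac{\Lambda T L}{B} \Bigr\} \Bigr).
\end{equation}
Without communication,
\begin{equation}
\label{eq:silent}
n R(0)^2 \asymp T + L \min \{ kv, T \}.
\end{equation}
When $d \leq L$ and $B \geq \max \{ rL/k, \, CL \log(ek) \}$,
\begin{equation}
\label{eq:exact}
n R(B)^2 \asymp vL \, \frac{\kappa}{\log(e \kappa)}.
\end{equation}
\end{prop}

\paragraph{Remarks}
With $k = d$, equation \eqref{eq:silent} says that no estimator acting
coordinate by coordinate can improve on $\sqrt{TL/n}$, whatever it does in each
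coordinate. The distributions used to prove this have uncorrelated coordinates.

The bounds \eqref{eq:lower} and \eqref{eq:upper} differ by a factor at most
$C \Lambda \log(e\kappa)$, and they locate the cost of a sub-Gaussian bound
$n R(B)^2 \leq A (T + vL)$. With $A$ a numerical constant, such a bound holds as
soon as
\[
B \geq Ck + \Lambda L \min \{ r, L \}.
\]
Conversely, it implies that $\kappa \leq C_A (1 + r/L) \log(e + r/L)$, where
$C_A$ depends only on $A$. Either $\min\{k, r\}$ is below this level, and
separate estimation is already sub-Gaussian up to a logarithm, or else
\[
B \geq \frac{L \min \{ r, L \}}{2 C_A \log(e + r/L)}.
\]

Take for instance one coordinate per site and the assumption
$\Sigma \preceq v I_d$, with $d \leq L$. Then \eqref{eq:exact} reads
\[
R(B)^2 \asymp \frac{v d L^2}{n B \log(e d L / B)},
\qquad C L \log(ed) \leq B \leq dL.
\]
For large $d$, the sub-Gaussian radius thus costs exactly of order $dL$ bits,
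and the logarithm in \eqref{eq:lower} cannot be removed.

A constant number of bits per observation, that is $B \asymp n$ with
$B \geq Ck$, gives
\[
R(B) \leq C \Biggl( \sqrt{\frac{T}{n}} + \sqrt{\frac{vL}{n}}
+ \frac{\sqrt{\Lambda T} \, L}{n} \Biggr).
\]
As in \citet{CatGiu}, this is a sub-Gaussian bound with a second order term.
Here no moment beyond the second is used, and \eqref{eq:lower} shows that the
last term is unavoidable up to logarithms when $k \geq rL/n$.

We do not know the exact logarithmic factors outside the cases
\eqref{eq:silent} and \eqref{eq:exact}. Our protocols use the value of $T$, but
not that of $v$. They are designed to save bits only: their last step is a
search whose length is exponential in $L$, and the constants are large.

\paragraph{Proof}
We prove the lower bounds first, and then build the protocols. For Gaussian data
with covariance $\Sigma$ and $\delta \leq 1/4$, every estimator has a worst case
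squared radius at least $c ( \Tr(\Sigma) + \lVert \Sigma \rVert L ) / n$
\citep[Proposition 10]{Ma}. Taking covariance $v I$ on $\lfloor r \rfloor$
coordinates, we get for any $B$
\begin{equation}
\label{eq:gauss}
n R(B)^2 \geq c \, (T + vL).
\end{equation}
The other lower bounds go through the following observation, where $\C{K}$ is
the Kullback--Leibler divergence.

\begin{lemma}
\label{lem:change}
Let $\B{P}$ and $\B{Q}$ be probability measures such that
$\C{K}(\B{Q}, \B{P}) \leq L/6$, and let $E_1, \dots, E_g$ be events such that
$\sum_l \B{Q}(E_l) \geq g/2$. The event $E$ that at least $g/4$ of them occur
satisfies $\B{P}(E) \geq e^{-L/2}/8 > \delta$.
\end{lemma}

Indeed, $g/2 \leq g \, \B{Q}(E) + g (1 - \B{Q}(E))/4$, so that
$\B{Q}(E) \geq 1/3$, while the data processing inequality gives
$\C{K}(\B{Q}, \B{P}) \geq \B{Q}(E) \log \bigl( \B{P}(E)^{-1} \bigr) - \log 2$.

\medskip
\noindent\emph{Lower bound without communication.}
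Put $g = \lfloor \min \{ k, r \} \rfloor$ and $p = L/(36n) \leq 1/4$. We use one
coordinate at each of the first $g$ sites, all other coordinates being zero. Let
$\gamma$ give mass $p \, 2^{-j}$ to the point $(-2)^j$, for every $j \geq 0$, and
mass $1 - 2p$ to the origin. Its mean is formally $p - p + p - \cdots$, and the
two ways of pairing the terms of this series will give two explanations of the
same data.

Write $D_x$ for the Dirac mass at $x$, and consider the centered distributions
\[
\eta_* = D_0, \qquad
\eta_j = \tfrac{2}{3} D_{(-2)^j} + \tfrac{1}{3} D_{(-2)^{j+1}}, \quad j \geq 0.
\]
The second moment of $\eta_j$ is $2 \cdot 4^j$. Fix $\epsilon \in \{0, 1\}$, and
let $j$ range over $*$ and the nonnegative integers with the parity of
$\epsilon$. Then $\gamma = \sum_j \beta_j \gamma_j$, where
\[
\gamma_j = \epsilon p \, D_1 + (1 - \epsilon p) \, \eta_j, \qquad
\beta_* = \frac{1 - 2p}{1 - \epsilon p}, \qquad
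\beta_j = \frac{3 p \, 2^{-j}}{2 (1 - \epsilon p)} \leq 2p \, 2^{-j}
\quad (j \neq *).
\]
Put $\alpha_j = 4^{-j} \beta_j$ for $j \neq *$, and
$\alpha_* = 1 - \sum_{j \neq *} \alpha_j \geq \beta_*$. Define on $\B{R}^g$
\[
P_\epsilon = \sum_j \alpha_j \gamma_j^{\otimes g}
\quad \text{ and } \quad
Q_\epsilon = \sum_j \beta_j \gamma_j^{\otimes g}.
\]
All the $\gamma_j$ have the same mean $\epsilon p$. Under $P_\epsilon$, the
coordinates are therefore uncorrelated, with mean $\epsilon p$ and second moment
at most $p + \sum_{j \geq 0} 4p \, 2^{-j} = 9p$. Moreover
\[
\C{K}(Q_\epsilon, P_\epsilon) \leq \C{K}(\beta, \alpha)
\leq \sum_{j \geq 0} 2p \, 2^{-j} j \log 4 \leq 6p.
\]
Multiply all coordinates by $\sqrt{v/(9p)}$. Both $P_0$ and $P_1$ are now in
$\C{P}$, and their means differ by $\sqrt{vp}/3$ at each of the $g$ sites.

A given site sees the same distribution under $Q_0^{\otimes n}$ and
$Q_1^{\otimes n}$. Hence the probabilities under $Q_\epsilon^{\otimes n}$ that it
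misses the mean of $P_\epsilon$ by at least $\sqrt{vp}/6$ add up to at least one
over the two values of $\epsilon$. For one of these values, Lemma
\ref{lem:change} applies to $Q_\epsilon^{\otimes n}$ and
$P_\epsilon^{\otimes n}$, with the independent seed adjoined to both. It gives
$R(0)^2 \geq g v p / 144$. Together with \eqref{eq:gauss}, this is the lower
bound in \eqref{eq:silent}.

\medskip
\noindent\emph{Coupling arbitrary marginals.}
When the sites communicate, the change of measure has to preserve distributions
that are conditioned on the board, and over which we have little control. We
therefore need a coupling with arbitrary marginals. Let $g \geq 2$ and
$0 < p \leq 1/4$, and put $p_0 = p/2$ and $p_1 = 1/2$. Consider on $\{0,1\}^g$
the distribution
\[
\pi = \Bigl( 1 - \frac{p}{g} \Bigr) \Ber(p_0)^{\otimes g}
+ \frac{p}{g} \Ber(p_1)^{\otimes g}.
\]
Its coordinates have a common mean, at most $p/2 + p/(2g) \leq 3p/4$. Splitting
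its covariance into the parts within and between the two components, we see that
its operator norm is at most $3p/4 + g (p/g)/4 = p$.

\begin{lemma}
\label{lem:coupling}
Put $\mu_0 = \Ber(p)^{\otimes n}$. For any distributions $\mu_1, \dots, \mu_g$ on
$\{0,1\}^n$, there is a distribution $\nu$ on $n \times g$ binary matrices, under
which column $l$ has distribution $\mu_l$ for every $l$, such that
\[
\C{K} \bigl( \nu, \pi^{\otimes n} \bigr)
\leq 2 n p \log(2g) + 6 \sum_{l=1}^g \C{K}(\mu_l, \mu_0).
\]
\end{lemma}

This is an entropic inequality of reverse Brascamp--Lieb type, in the sense of
\citet{Liu}. We begin with $n = 1$. Write $\kl$ for the divergence between
Bernoulli distributions and $\phi(t) = t \log t - t + 1$, so that
\[
\kl(x, p) = p \, \phi \Bigl( \frac{x}{p} \Bigr)
+ (1-p) \, \phi \Bigl( \frac{1-x}{1-p} \Bigr),
\qquad
2 (x-p)^2 \leq \kl(x, p) \leq \frac{(x-p)^2}{p(1-p)}.
\]
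Let $\beta = p/(1-p) \leq 1/3$, which satisfies
$(1 - \beta) p_0 + \beta p_1 = p$. We claim that any $x \in [0,1]$ can be written
as $(1 - \beta) x_0 + \beta x_1$, with $x_0, x_1 \in [0,1]$ and
\begin{equation}
\label{eq:split}
(1 - \beta) \kl(x_0, p_0) + \beta \kl(x_1, p_1) \leq 6 \kl(x, p).
\end{equation}
If $x = tp$ with $t \leq 1$, take $x_s = t p_s$. Then
$\kl(x_s, p_s) \leq 2 (1-t)^2 p_s$, and the left-hand side is at most
$2 (1-t)^2 p \leq 4 p \, \phi(t) \leq 4 \kl(x,p)$.

Otherwise $x = p + u(1-p)$ with $0 < u \leq 1$, and we take
$x_s = p_s + u (1 - p_s)$. On the one hand,
$\beta \kl(x_1, p_1) \leq u^2/3 \leq \kl(x,p)$. On the other hand, with
$y = u(1-p)/p$, we have $x/p = 1 + y$ and $1 \leq x_0/p_0 \leq 1 + 3y$. As
$\phi(1+y)/y^2$ is nonincreasing, $\phi(1 + 3y) \leq 9 \phi(1+y)$, so that
\[
\kl(x_0, p_0) \leq \frac{9p}{2} \, \phi(1+y)
+ \Bigl( 1 - \frac{p}{2} \Bigr) \phi(1-u) \leq \frac{9}{2} \kl(x,p).
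\]
This proves \eqref{eq:split}.

Given marginals $\Ber(x^l)$, split each $x^l$ in this way. Draw $s$ from
$\Ber(\beta)$, and then independent coordinates from $\Ber(x^l_s)$. The marginals
are the required ones, and by data processing the divergence from $\pi$ is at
most
\[
\kl(\beta, p/g) + 6 \sum_l \kl(x^l, p).
\]
Since $\kl(\beta, p/g) \leq \beta \log (\beta g / p) \leq 2p \log(2g)$, the case
$n = 1$ is settled.

For general $n$, we couple one row at a time, following \citet{Marton}. Row $i$
is drawn as above, with $x^l$ equal to the probability under $\mu_l$ that entry
$i$ is one, given the entries already drawn in column $l$. Column $l$ then has
distribution $\mu_l$, and the chain rule for $\C{K}$, used on both sides,
completes the proof of the lemma.

\medskip
\noindent\emph{Lower bound with communication.}
We hide one coordinate among many at each site, a device used by \citet{Shamir}
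to dilute information, and we couple the hidden coordinates given the board.
Couplings with prescribed marginals play a similar role in zero-rate hypothesis
testing \citep{Han, ShaPap}.

In view of \eqref{eq:gauss}, we may assume that $\kappa \geq 384$. Put
\[
g = \Bigl\lfloor \frac{\kappa}{192} \Bigr\rfloor \geq 2, \qquad
h = \Bigl\lfloor \frac{r}{2g} \Bigr\rfloor
\geq \max \Bigl\{ 2, \frac{r}{4g} \Bigr\}, \qquad
p = \frac{L}{24 \, n \log(2g)}.
\]
Form $g$ disjoint groups of $\lfloor k/g \rfloor$ sites. Each group holds at
least $d/(2g) \geq h$ coordinates. Choose $h$ of them in each group, and set all
the other coordinates to zero. The $n$ values taken by coordinate $j$ of group
$l$ will be $\sqrt{v/p} \; \xi^{l,j}$, where $\xi^{l,j} \in \{0,1\}^n$. Write
$\xi^l = (\xi^{l,j})_{j \leq h}$ and $\xi = (\xi^l)_{l \leq g}$.

For $I \in \{1, \dots, h\}^g$, let $P_I$ be the distribution of an observation in
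which the $g$ binary variables at positions $(l, I_l)$ follow $\pi$, the other
ones being independent $\Ber(p)$ variables. Its covariance has norm at most $v$
and trace at most $ghv \leq T$, so that $P_I \in \C{P}$. The mean of group $l$
depends only on $I_l$. Its $h$ chosen coordinates equal $\sqrt{vp}$, except for
coordinate $I_l$, which is smaller by a fixed amount $b \geq \sqrt{vp}/4$. These
$h$ possible means are at mutual distance $\sqrt{2} \, b$. Let $E_l$ be the event
that the output of group $l$ is at distance at least $b/\sqrt{2}$ from the one
indexed by $I_l$.

Fix the seed, and let $\Pi = \Pi(\xi)$ be the final board. It takes at most $2^B$
values. Each set $\{ \Pi = t \}$ is a product of sets of values of
$\xi^1, \dots, \xi^g$, because each bit of $t$ constrains only the data of the
site that wrote it.

Consider two distributions of $(I, \xi)$, in both of which $I$ is uniform. Under
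$\B{P}$, the sample is drawn from $P_I$. Under $\B{P}_0$, all the entries of
$\xi$ are independent $\Ber(p)$ variables, independent of $I$. With
$z_l = \xi^{l, I_l}$ and $z = (z_1, \dots, z_g)$,
\[
\frac{\ud \B{P}}{\ud \B{P}_0} = \frac{\pi^{\otimes n}(z)}{\prod_l \mu_0(z_l)}.
\]
Under $\B{P}_0$, the output is independent of $I$, and in group $l$ it is at
distance less than $b/\sqrt{2}$ from at most one of the $h$ possible means. Thus
$\B{P}_0(E_l) \geq 1 - 1/h \geq 1/2$.

By the product property, $\xi^1, \dots, \xi^g$ are independent under $\B{P}_0$
given $(\Pi, I)$. Let $\mu_l$ be the conditional distribution of $z_l$, and let
$\nu$ be the coupling of $\mu_1, \dots, \mu_g$ provided by Lemma
\ref{lem:coupling}. All these are functions of $(\Pi, I)$. Define $\B{Q}$ by
\[
\frac{\ud \B{Q}}{\ud \B{P}_0} = \frac{\nu(z)}{\prod_l \mu_l(z_l)}.
\]
Since $\nu$ has marginals $\mu_l$, the expectation of this density under
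$\B{P}_0$, given $(\Pi, I, \xi^l)$, is one for every $l$. Consequently $\B{Q}$ is
a probability measure, and $(\Pi, I, \xi^l)$ has the same distribution under
$\B{Q}$ as under $\B{P}_0$. As $E_l$ is a function of this triple,
$\B{Q}(E_l) \geq 1/2$.

It remains to bound the divergence. Under $\B{Q}$, the conditional distribution
of $z$ given $(\Pi, I)$ is $\nu$, so that
\[
\C{K}(\B{Q}, \B{P})
= \B{E}_0 \Bigl( \C{K} \bigl( \nu, \pi^{\otimes n} \bigr)
- \sum_l \C{K}(\mu_l, \mu_0) \Bigr)
\leq 2np \log(2g) + 5 \sum_l \B{E}_0 \bigl( \C{K}(\mu_l, \mu_0) \bigr).
\]
Let $\C{I}$ denote mutual information under $\B{P}_0$. The $gh$ columns
$\xi^{l,j}$ being independent,
\[
\sum_l \B{E}_0 \bigl( \C{K}(\mu_l, \mu_0) \bigr)
= \frac{1}{h} \sum_{l,j} \C{I} \bigl( \xi^{l,j}; \Pi \bigr)
\leq \frac{\C{I}(\xi; \Pi)}{h} \leq \frac{B \log 2}{h}.
\]
As $192 \, g B \leq rL$, we obtain
$\C{K}(\B{Q}, \B{P}) \leq L/12 + 16 \, gB/r \leq L/6$. By Lemma
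\ref{lem:change}, with $\B{P}$-probability at least $e^{-L/2}/8$,
\[
\lVert \wh{m} - m \rVert^2 \geq \frac{g b^2}{8} \geq \frac{g v p}{128}
= \frac{g \, v L}{3072 \, n \log(2g)}.
\]
This holds for every seed, hence on average over the seed, and hence for at least
one value of $I$. With \eqref{eq:gauss}, it proves \eqref{eq:lower}.

\medskip
\noindent\emph{Averaging in batches.}
We turn to the upper bounds. Let $N$ be the smallest odd integer not less than
$256 L$, and let $\ell = \lfloor n/N \rfloor \geq n/(2N)$. Let $Z_1, \dots, Z_N$
be the averages of $N$ disjoint batches of $\ell$ observations, and put
$Y_i = Z_i - m$. Site $l$ knows the vectors $Z_i^{(l)}$. Introduce
\[
\sigma^2 = \frac{v + T/N}{\ell} \leq C \, \frac{T + vL}{n}
\quad \text{ and } \quad
\tau = \frac{T}{\ell} \leq C \, \frac{TL}{n}.
\]

\begin{lemma}
\label{lem:pac}
For any $t > 0$, with probability at least $1 - e^{-t}$,
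\[
\sup_{\theta \in \B{S}_d} \sum_{i=1}^N
\log \bigl( 1 + \langle \theta, Y_i \rangle^2 / \sigma^2 \bigr) \leq 3N + 2t.
\]
\end{lemma}

We use the Gaussian perturbation of \citet{CatGiu}, with
$\rho_\theta = \C{N}(\theta, N^{-1} I_d)$. Their Lemma 2.2, taken from
\citet{Cat04}, states for a bounded measurable $f$ that with probability at least
$1 - e^{-t}$, for all $\theta$,
\[
\sum_{i=1}^N \int f(\theta', Y_i) \, \ud \rho_\theta(\theta')
\leq N \int \log \B{E} \bigl( e^{f(\theta', Y_1)} \bigr) \,
\ud \rho_\theta(\theta') + \C{K}(\rho_\theta, \rho_0) + t.
\]
Take $f(\theta', y) = \log ( 1 + \langle \theta', y \rangle^2 / \sigma^2 )$,
truncated at some level. For $\theta \in \B{S}_d$, we have
$\int \B{E} ( \langle \theta', Y_1 \rangle^2 ) \, \ud \rho_\theta(\theta')
\leq \sigma^2$ and $\C{K}(\rho_\theta, \rho_0) = N/2$. The right-hand side is
thus at most $3N/2 + t$, and the truncation can be removed by monotone
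convergence. By symmetry,
$\lvert \langle \theta', y \rangle \rvert \geq
\lvert \langle \theta, y \rangle \rvert$ with $\rho_\theta$-probability at least
$1/2$, so that the left-hand side is at least
$\frac{1}{2} \sum_i f(\theta, Y_i)$. The lemma follows.

\medskip
\noindent\emph{Upper bound without communication.}
Let site $l$ compute a minimizer $\wt{m}^{(l)}$ of the median of means criterion
\[
F_l(x) = \sup_{\theta \in \B{S}_{d/k}} \; \med_{i \leq N} \;
\bigl\lvert \langle \theta, Z_i^{(l)} - x \rangle \bigr\rvert.
\]
Two majorities of indices intersect, so that
$\lVert \wt{m}^{(l)} - m^{(l)} \rVert \leq F_l(\wt{m}^{(l)}) + F_l(m^{(l)})
\leq 2 F_l(m^{(l)})$. Let $\Sigma_l$ be the covariance of $X_1^{(l)}$ and
$\sigma_l^2 = ( \lVert \Sigma_l \rVert + \Tr(\Sigma_l)/N ) / \ell$. Lemma
\ref{lem:pac}, applied within block $l$, shows that for any $t > 0$,
\[
\B{P} \bigl( F_l(m^{(l)})^2 > \sigma_l^2 \, e^{6 + 4t/N} \bigr) \leq e^{-t}.
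\]
Hence $\B{E} \bigl( F_l(m^{(l)})^{N/4} \bigr)^{8/N} \leq 2 e^6 \sigma_l^2$. We sum
over $l$ with Minkowski's inequality, which needs no independence, and apply
Markov's inequality. With probability at least $1 - e^{-N/8}$,
\begin{equation}
\label{eq:center}
\lVert \wt{m} - m \rVert^2 \leq 8 e^7 \sum_l \sigma_l^2
\leq \frac{8 e^7}{\ell} \Bigl( \min \{ kv, T \} + \frac{T}{N} \Bigr)
\leq 16 e^7 \tau.
\end{equation}
The middle bound completes the proof of \eqref{eq:silent}.

\medskip
\noindent\emph{Thresholding the norm by a vote.}
The sites now agree on a set of batches whose total squared norm is under
control. Put $x_{i,l} = \lVert Z_i^{(l)} - \wt{m}^{(l)} \rVert^2 / \tau$ and
$x_i = \sum_l x_{i,l}$. Site $l$ draws against each index $i$ an independent
Poisson number of votes, with mean $x_{i,l}$. The total number $V_i$ of votes
against $i$ is Poisson with mean $x_i$. We keep
\[
S_0 = \{ i : V_i < A \},
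\]
where $A$ is a numerical integer fixed below.

The sites publish their votes in turn, leaving out any vote against an index that
already has $A$ of them. At most $AN$ votes are published. Each site sorts its
votes and describes the gaps between consecutive indices, starting from zero. A
gap is written as a flag bit, its quotient by $k$ in unary, and its remainder on
$\lceil \log_2 k \rceil$ bits, and a last bit ends the turn. The gaps of all the
sites add up to at most $kN$, so that the vote takes at most
\begin{equation}
\label{eq:votecost}
k + N + AN \bigl( 2 + \lceil \log_2 k \rceil \bigr) \leq k + CN \log(ek)
\end{equation}
bits. After it, every site knows $S_0$.

By the inequalities of Markov and Hoeffding, with probability at least
$1 - e^{-N/128}$, at most $N/8$ indices satisfy
$\lVert Y_i \rVert^2 > 16 \tau$. On the event \eqref{eq:center}, the other ones
have $x_i \leq A_0 = 32(1 + e^7)$. Take $A = \lceil 16 A_0 \rceil$. Given the
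sample, each of these other indices is discarded with probability at most
$1/16$, independently, so that at most $N/8$ of them are discarded with
probability at least $1 - e^{-N/128}$. Still given the sample,
$\B{P}(V_i < A) \leq 2^A \B{E}(2^{-V_i}) = 2^A e^{-x_i/2}$, whence
\[
\B{E} \Bigl( \exp \Bigl( \frac{1}{2} \sum_{i \in S_0} x_i \Bigr) \Bigr)
\leq \bigl( 1 + 2^A \bigr)^N.
\]
Put $\Theta = 2 \bigl( 1 + \log(1 + 2^A) \bigr) N \tau$. One more application of
Markov's inequality yields the following.

\begin{lemma}
\label{lem:vote}
With probability at least $1 - 4 e^{-N/128}$,
\[
\lvert S_0 \rvert \geq 3N/4 \quad \text{ and } \quad
\sum_{i \in S_0} \lVert Z_i - \wt{m} \rVert^2 \leq \Theta.
\]
\end{lemma}

\medskip
\noindent\emph{Publishing a quadratic form.}
We need two elementary tools. The first one is a quantizer based on the signs of
Gaussian projections, as in \citet{PlanVer}. Given a public $\omega > 0$, a site
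holding $x \in \B{R}^N$ can write at most $2 ( 1 + \lVert x \rVert^2 / \omega )$
bits, from which every site computes a vector $\wh{x}$ such that
\begin{equation}
\label{eq:quant}
\B{E} \bigl( \exp ( \lambda \langle s, \wh{x} - x \rangle ) \bigr)
\leq \exp ( \omega \lambda^2 ), \qquad s \in \B{S}_N, \; \lambda \in \B{R}.
\end{equation}
To do so, it writes $b = \lfloor \lVert x \rVert^2 / \omega \rfloor + 1$ in unary,
and adds one coordinate to $x$ to get a vector $x'$ of norm $\sqrt{b \omega}$. It
then writes the signs of $\langle W_t, x' \rangle$, where $W_1, \dots, W_b$ are
fresh standard Gaussian vectors read from the seed. Let $\wh{x}$ consist of the
first $N$ coordinates of
\[
\sqrt{\frac{\pi \omega}{2b}} \; \sum_{t=1}^b
\sign \bigl( \langle W_t, x' \rangle \bigr) W_t.
\]
With $u = x' / \lVert x' \rVert$, each term of the sum is distributed as
$\lvert \langle W_t, u \rangle \rvert u + ( W_t - \langle W_t, u \rangle u )$.
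This is a $1$-Lipschitz function of $W_t$ with mean $\sqrt{2/\pi} \, u$, so that
\eqref{eq:quant} follows from Gaussian concentration. We call this
\emph{sending $x$ at level $\omega$}.

The second tool turns a nonnegative symmetric matrix
$M = \sum_j \lambda_j e_j e_j^\top$, with orthonormal $e_j$, into the random
vector $\zeta_M = \sum_j \varepsilon_j \sqrt{\lambda_j} \, e_j$, where the
$\varepsilon_j$ are independent uniform signs. We have
$\lVert \zeta_M \rVert^2 = \Tr(M)$ and
$\B{E} ( \langle s, \zeta_M \rangle^2 ) = s^\top M s$. A fourth moment
computation and the Paley--Zygmund inequality give
\begin{equation}
\label{eq:pz}
\B{E} \bigl( \langle s, \zeta_M \rangle^4 \bigr) \leq 3 (s^\top M s)^2,
\qquad
\B{P} \bigl( \langle s, \zeta_M \rangle^2 \geq s^\top M s / 4 \bigr) \geq 3/16.
\end{equation}

\begin{lemma}
\label{lem:sketch}
Let $U_1, \dots, U_N \in \B{R}^d$ be fixed vectors, split between the sites, with
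$\sum_i \lVert U_i \rVert^2 \leq \Theta$. Let
$q(s) = \lVert \sum_i s_i U_i \rVert^2$, and let $\Delta = 2^{-J} \Theta$ for some
integer $J \geq 1$. There is an exchange after which all sites know a function
$\wh{q}$ such that, for each $s \in \B{S}_N$, with probability at least
$1 - 2e^{-3N}$,
\begin{equation}
\label{eq:sketch}
q(s) \leq C \bigl( \wh{q}(s) + \Delta \bigr) \quad \text{ and } \quad
\wh{q}(s) \leq C \bigl( q(s) + \Delta \bigr).
\end{equation}
With probability at least $1 - 2e^{-N}$, it takes at most $C(k + J^2 2^J N)$
bits. When $d \leq N$, it can be done with at most $C 2^J N$ bits.
\end{lemma}

Assume first that $d \leq N$. Let $y_1, \dots, y_d \in \B{R}^N$ be the columns of
the matrix with rows $U_i$, so that $q(s) = \sum_j \langle s, y_j \rangle^2$. Send
each of them at level $\omega = \Delta/N$, which takes at most $2(d + 2^J N)$ bits,
and put $\wh{q}(s) = \sum_j \langle s, \wh{y}_j \rangle^2$. The errors
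$\langle s, \wh{y}_j - y_j \rangle$ are independent, and \eqref{eq:quant} implies
that
$\B{E} \bigl( \exp ( \langle s, \wh{y}_j - y_j \rangle^2 / (8 \omega) ) \bigr)
\leq \sqrt{2}$. With probability at least $1 - e^{-3N}$, their squares add up to
at most $8 \omega (d/2 + 3N) \leq 28 \Delta$, which gives \eqref{eq:sketch}.

In higher dimension these errors accumulate, and we proceed differently. Let
$G_l$ be the Gram matrix of $U_1^{(l)}, \dots, U_N^{(l)}$ and
$q_l(s) = s^\top G_l s$, so that $q = \sum_l q_l$. Site $l$ writes
$\lfloor k \Tr(G_l) / \Theta \rfloor + 1$ in unary, and we call $\Theta_l$ this
integer multiplied by $\Theta/k$. This takes at most $2k$ bits in all, and
\[
\Tr(G_l) \leq \Theta_l, \qquad \sum_l \Theta_l \leq 2 \Theta.
\]
For $0 \leq j \leq J$, put $a_{l,j} = 2^{-j} \Theta_l$. The seed provides
independent Poisson variables with means $N a_{l,j} / \Delta$, and site $l$ makes
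that many independent trials at scale $j$. A trial consists in drawing
$\zeta = \zeta_{G_l}$ and sending it at level $a_{l,j} / (512 J)$. Call the trial
\emph{positive for $s$} when
$\lvert \langle s, \wh{\zeta} \, \rangle \rvert \geq \sqrt{a_{l,j}} / 4$. Let
$H(s)$ be the total number of such trials, and put
\[
\wh{q}(s) = \Delta H(s) / N.
\]

Fix $s$, and let $p_{l,j}$ be the probability that a trial of site $l$ at scale
$j$ is positive. By thinning, $H(s)$ is a Poisson variable, and
$\B{E} ( \wh{q}(s) ) = \sum_{l,j} a_{l,j} p_{l,j}$. Given $\zeta$, inequality
\eqref{eq:quant} shows that
$\lvert \langle s, \wh{\zeta} - \zeta \rangle \rvert \geq \sqrt{a_{l,j}} / 8$ with
probability at most $2 e^{-2J} \leq 2^{-J}$. In view of \eqref{eq:pz},
\[
p_{l,j} \leq 2^{-J} + \min \bigl\{ 1, \, C q_l(s)^2 / a_{l,j}^2 \bigr\},
\quad \text{ and } \quad
p_{l,j} \geq 3/32 \ \text{ when } q_l(s) \geq a_{l,j}.
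\]
Summing two geometric series, we get
$\sum_j a_{l,j} p_{l,j} \leq 2^{1-J} \Theta_l + C q_l(s)$. In the other
direction, $q_l(s) \leq a_{l,0}$, so that either $q_l(s) < a_{l,J}$, or
$q_l(s)/2 \leq a_{l,j} \leq q_l(s)$ for some $j$. As
$\sum_l a_{l,J} \leq 2 \Delta$, we obtain
\[
\frac{3}{64} \bigl( q(s) - 2 \Delta \bigr) \leq \B{E} \bigl( \wh{q}(s) \bigr)
\leq C q(s) + 4 \Delta.
\]
For a Poisson variable $H$, Markov's inequality applied to $e^H$ and $e^{-H}$
gives
\begin{equation}
\label{eq:poisson}
\B{P} \bigl( H \geq 2 \B{E}(H) + t \bigr) \leq e^{-t}, \qquad
\B{P} \bigl( H \leq \B{E}(H)/2 - t \bigr) \leq e^{-t}.
\end{equation}
Taking $t = 3N$ proves \eqref{eq:sketch}.

As for the cost, a trial at scale $j$ takes at most $2 (1 + 512 J 2^j)$ bits. The
number of these trials over all sites is Poisson, with mean at most
$2^{J-j+1} N$. By \eqref{eq:poisson}, it is at most $5 \cdot 2^{J-j} N$ for every
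$j$, except with probability $\sum_j \exp(- 2^{J-j} N) \leq 2 e^{-N}$. Each of the
$J+1$ scales then takes at most $C J 2^J N$ bits, and Lemma \ref{lem:sketch} is
proved.

\medskip
\noindent\emph{Choosing the batches.}
The sites apply Lemma \ref{lem:sketch} to $U_i = Z_i - \wt{m}$ for $i \in S_0$ and
$U_i = 0$ otherwise. For a nonempty set $S$ of indices, let $\ov{Z}_S$ be the
average of the $Z_i$ over $S$, and let $u_S \in \B{R}^N$ be the uniform
probability vector on $S$. For $\varnothing \neq S' \subsetneq S \subset S_0$, let
$s(S', S)$ be the unit vector in the direction of $u_{S'} - u_S$. Its coordinates
add up to zero, and
\begin{equation}
\label{eq:diff}
\bigl\lVert \ov{Z}_{S'} - \ov{Z}_S \bigr\rVert^2
= \frac{\lvert S \setminus S' \rvert}{\lvert S' \rvert \, \lvert S \rvert}
\; q \bigl( s(S', S) \bigr).
\end{equation}
From the board and the seed, all sites compute the same set
\[
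\wh{S} \in \operatorname*{arg\,min}_{S \subset S_0, \; \lvert S \rvert \geq N/2}
\; \max_{\varnothing \neq S' \subsetneq S} \; \wh{q} \bigl( s(S', S) \bigr),
\]
and each of them outputs its own block of $\wh{m} = \ov{Z}_{\wh{S}}$. This rule is
a variant of the resilience criterion of \citet{SCV}. If the bits run out, or if
no set is admissible, the output is zero.

There are at most $3^N$ pairs $(S', S)$, and $2 \cdot 3^N e^{-3N} \leq e^{-N}$.
We use Lemma \ref{lem:sketch} conditionally on the sample and the votes. With
probability at least $1 - 8 e^{-N/128} \geq 1 - \delta$, we then have together the
conclusion of Lemma \ref{lem:vote}, the bound on the number of bits in Lemma
\ref{lem:sketch}, the inequalities \eqref{eq:sketch} for all the vectors
$s(S', S)$, and, from Lemma \ref{lem:pac},
\begin{equation}
\label{eq:logsum}
\sum_{i=1}^N \log \bigl( 1 + \langle \theta, Y_i \rangle^2 / \sigma^2 \bigr)
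\leq 5N, \qquad \theta \in \B{S}_d.
\end{equation}
We work on this event from now on.

Let us first exhibit a good candidate for $\wh{S}$, by the rounding and duality
argument of \citet{DepLec} and \citet{HLZ}. Let $M$ be a nonnegative symmetric
$d \times d$ matrix of trace one. Take $\theta = \zeta_M$ in \eqref{eq:logsum} and
average over the signs, using \eqref{eq:pz}. We get
\[
\sum_{i=1}^N \log \bigl( 1 + Y_i^\top M Y_i / (4 \sigma^2) \bigr) \leq 27 N,
\]
so that $Y_i^\top M Y_i \leq C \sigma^2$ for at least $7N/8$ indices. By the
minimax theorem, applied to the bilinear function $\sum_i w_i Y_i^\top M Y_i$,
there is $w \in [0,1]^N$ such that $\sum_i w_i \geq 7N/8$ and
$\sum_i w_i Y_i Y_i^\top \preceq C N \sigma^2 I_d$. At least $3N/4$ indices have
$w_i \geq 1/2$. Those that belong to $S_0$ form a set $S_1$ of size at least
$N/2$. For any vector $s = s(S', S_1)$,
\[
q(s) = \Bigl\lVert \sum_{i \in S_1} s_i Y_i \Bigr\rVert^2
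\leq \Bigl\lVert \sum_{i \in S_1} Y_i Y_i^\top \Bigr\rVert \leq C N \sigma^2.
\]
Comparing $\wh{S}$ with $S_1$ through \eqref{eq:sketch}, we deduce that for all
$\varnothing \neq S' \subsetneq \wh{S}$,
\begin{equation}
\label{eq:selected}
q \bigl( s(S', \wh{S}) \bigr) \leq C N \sigma^2 \chi,
\quad \text{ where } \quad
\chi = 1 + \frac{\Delta}{N \sigma^2} \leq 1 + C \, 2^{-J} \frac{\tau}{\sigma^2}.
\end{equation}

Choose $\theta \in \B{S}_d$ such that
$\langle \theta, \wh{m} - m \rangle = \lVert \wh{m} - m \rVert$, and put
\[
\lambda = e^{10} \chi^{1/4}, \qquad
S' = \bigl\{ i \in \wh{S} : \langle \theta, Y_i \rangle \leq \lambda \sigma \bigr\}.
\]
By \eqref{eq:logsum},
$\lvert \wh{S} \setminus S' \rvert \leq 5N / \log(\lambda^2) \leq N/4$, so that
$\lvert S' \rvert \geq N/4$. Equations \eqref{eq:diff} and \eqref{eq:selected} now
give
\[
\lVert \wh{m} - m \rVert
\leq \lambda \sigma + \bigl\lVert \ov{Z}_{\wh{S}} - \ov{Z}_{S'} \bigr\rVert
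\leq \lambda \sigma + C \sigma \sqrt{\frac{\chi}{\log(\lambda^2)}}.
\]
Since $\sqrt{\chi} \leq C \chi / \log(e \chi)$, we have proved that with
probability at least $1 - \delta$,
\begin{equation}
\label{eq:final}
\lVert \wh{m} - m \rVert^2 \leq C \sigma^2 \frac{\chi}{\log(e \chi)}.
\end{equation}

It remains to choose $J$. By \eqref{eq:votecost} and Lemma \ref{lem:sketch}, it is
enough to have
\[
B \geq C_0 \bigl( k + L \log(ek) + J^2 2^J L \bigr),
\]
for a numerical constant $C_0 \geq 1$. Assume that $B \geq 3 C_0 k$. If
$B < 6 C_0 L \log(ek)$, then $\Lambda L / B \geq c$, and \eqref{eq:upper} follows
from \eqref{eq:silent}. Otherwise, take the largest $J \geq 1$ such that
$3 C_0 J^2 2^J L \leq B$. It satisfies $2^{-J} \leq C \Lambda L / B$, so that the
right-hand side of \eqref{eq:final} is at most
\[
C \bigl( \sigma^2 + 2^{-J} \tau \bigr)
\leq \frac{C}{n} \Bigl( T + vL + \frac{\Lambda T L^2}{B} \Bigr).
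\]
The better of this protocol and of the silent estimator $\wt{m}$ satisfies
\eqref{eq:upper}.

Finally, when $d \leq L$, we have $k \leq L$, and it is enough that
$B \geq C_1 ( L \log(ek) + 2^J L )$ for a numerical constant $C_1 \geq 1$. For
$B \geq 4 C_1 L \log(ek)$, we can thus choose $J \geq 1$ with $2^{-J} \leq CL/B$.
If moreover $B \geq rL/k$, then $\kappa = \max \{ 1, rL/B \}$, and
$\tau / \sigma^2 \leq r$ implies that $\chi \leq C \kappa$. As $r \leq d \leq L$,
we also have $\sigma^2 \leq C v L / n$. The function $\chi / \log(e\chi)$ being
nondecreasing for $\chi \geq 1$, inequality \eqref{eq:final} matches
\eqref{eq:lower}. This proves \eqref{eq:exact}, and with it Proposition
\ref{prop:main}.

\end{document}
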